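# SOFTMAX TREE SEARCH WITH A FIXED NOISY EVALUATION FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained evaluation function returns the same erroneous number whenever it is called at the same state. If values are defined by a hard maximum, then even independent, unbiased errors leave a worst-case error that no amount of search removes. This paper shows that the floor disappears at every positive temperature. Consider softmax values at temperature $\tau$, independent $\sigma^2$-subgaussian errors, and any single-player, two-player or stochastic tree with at most $K$ children per node. With $n$ evaluations, the minimax mean squared error at the root is $n^{-1+o(1)}$, and the minimax probability of choosing a wrong action is

$$\exp\Big\{-(1+o(1))\frac{\tau^2(\log n)^3}{6\sigma^2\log K}\Big\}.$$

Both results hold at every noise level. They need no discounting, no bound on the horizon or the values, and no access to terminal states.

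## FIELD

This work concerns online planning, and in particular how far search can correct a learned value function.

## BACKGROUND

Xiao and Huang [17], and Xiao et al. [18], proposed Maximum Entropy for Tree Search (MENTS) on the grounds that softmax values are easier to propagate than maxima. Their guarantees assume that each visit to a leaf produces a fresh sample. Their Atari experiments use one trained network, whose errors cannot be averaged away by calling it again.

With such an evaluation function, additional search may be useless or harmful [4, 10, 11, 13]. The question here is whether softmax values have a provable advantage in this setting, and what convergence rates are then possible.

## SUMMARY

The first result is that softmax values can be recovered at every noise level, whereas hard maximum values cannot. A simple backup attains error of order $\sigma/\sqrt d+\sigma^2/(\tau d)$ at depth $d$. This is optimal for $d\ge\sigma/\tau$ (Theorems 1 and 2).

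The second is that adaptive search makes a fixed evaluation function as useful as fresh samples of the root value, up to a factor $n^{o(1)}$ in the budget (Theorems 3 and 4).

The third determines the optimal probability of choosing a wrong action, including the leading constant in its exponent. It decays faster than every polynomial, but much more slowly than the nearly exponential rate stated in [17] for fresh samples (Theorems 3 and 5).

## DETAILED DESCRIPTION

**Model:**

A planning problem is a tree with root $s_0$ in which each node has between one and $K$ children, where $K\ge2$. The edge into a node $c$ carries a reward $r(c)$. Each node $s$ belongs to a maximizing player ($\eta_s=1$), a minimizing player ($\eta_s=-1$), or chance. For a function $W$ on nodes, the backup at $s$ is

$$\mathcal F_sW=\begin{cases}\eta_s\tau\log\sum_c\exp\{\eta_s(r(c)+W(c))/\tau\}&\text{at a player node},\\ \sum_cP(c\mid s)\,(r(c)+W(c))&\text{at a chance node},\end{cases}\tag{1}$$

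where $c$ ranges over the children of $s$.

The associated policy is $\pi_W(c\mid s)=\exp\{\eta_s(r(c)+W(c)-\mathcal F_sW)/\tau\}$ at a player node and $P(c\mid s)$ at a chance node. Write $\pi_W(u)$ for the probability that this policy reaches $u$ from the root. Every node counts as its own ancestor and descendant.

An *instance* consists of such a tree, a solution $V$ of the Bellman equations $V(s)=\mathcal F_sV$, and an evaluation function

$$Y(s)=V(s)+\xi(s).$$

The errors $\xi(s)$ are drawn once. They are independent and satisfy $\mathbb Ee^{\theta\xi(s)}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. Their laws may vary between nodes. Put $\pi=\pi_V$.

The planner knows the tree, the rewards, the transition probabilities, $\sigma$ and $\tau$. It knows neither $V$ nor the error laws. Its cost is the number of nodes at which it reads $Y$.

The infinite tree represents a horizon beyond the planner's reach. The upper bounds also cover finite trees of any depth: attach to each terminal node an infinite chain with zero rewards and zero errors.

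**Depth-Limited Search:**

The first theorem limits what can be learned from the top $d$ levels, regardless of cost.

**Theorem 1:** *Let $d\ge1$ and*

$$\delta=\min\Big\{\frac\sigma7,\ \max\Big\{\frac{\sigma}{9\sqrt d},\frac{\sigma^2}{80\tau d}\Big\}\Big\}.$$

*Every estimator that reads only nodes of depth at most $d$ misses $V(s_0)$ by at least $\delta/2$, with probability at least $3/8$, on some single-player instance with Gaussian errors. For hard maximum backups, the same holds with $\delta=\sigma/7$ even if the entire tree is read.*

Backing up only the deepest evaluations does not approach this bound. Take a complete single-player $K$-ary tree with equally good actions and $\mathcal N(0,\sigma^2)$ errors. The resulting error is $\tau\log(K^{-d}\sum_u e^{\xi(u)/\tau})$, where the sum is over depth $d$. It converges in probability to $\sigma^2/(2\tau)$.

The remedy is to give every interior evaluation a small weight. Define the *averaged softmax backup* by

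$$\hat V_0=Y,\qquad \hat V_d(s)=\lambda_dY(s)+(1-\lambda_d)\mathcal F_s\hat V_{d-1},\qquad\lambda_d=\frac2{d+3}.$$

**Theorem 2:** *Let $v_d=4\sigma^2/(d+4)$. For every instance, node $s$ and $x\ge v_d/\tau$,*

$$\mathbb P\big(|\hat V_d(s)-V(s)|\ge x\big)\le2\exp\{-x^2/(2v_d)\}.$$

The bound does not depend on $K$. However, computing $\hat V_d$ may take $K^d$ evaluations, so Theorem 2 guarantees only an error of order $(\log n)^{-1/2}$ for budget $n$. The main results use selective search to do much better.

**Adaptive Search:**

Let $\mathcal E_n$ be the minimax mean squared error for $V(s_0)$, over randomized adaptive planners of cost at most $n$.

Let $\mathcal P_n(\Delta)$ be the minimax probability of failing to select the root action with the largest $r(c)+V(c)$. Here the root is maximizing, and its best action leads all others by at least $\Delta>0$. The parameters $K,\sigma,\tau,\Delta$ are fixed as $n\to\infty$.

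**Theorem 3:** *Even on single-player instances with Gaussian errors,*

$$\mathcal E_n\ge\frac{\sigma^2}n,\qquad \mathcal P_n(\Delta)\ge\exp\Big\{-(1+o(1))\frac{\tau^2(\log n)^3}{6\sigma^2\log K}\Big\}.$$

The cube arises as follows. To escape a search of size $n$, a valuable line must stay hidden for about $\log_Kn$ levels. To affect a softmax value at the root, it must exceed its surroundings by about $t\tau\log K$ at level $t$. The errors must cancel this growing excess, and the sum of their squares is cubic in $\log n$.

The matching planners use two procedures. The first improves the reliability of a preliminary estimator $B$:

```
Search(B, m, D)
1: T ← {s0}
2: W ← B on the frontier of T, backed up by (1) to the rest of T
3: g(u) ← min{1, π_W(u) exp(|Y(u) − W(u)|/τ)} for each u in T
4: call a frontier node of depth < D open if, for some j ≥ 0,
      its j-th ancestor u satisfies g(u) ≥ K^j / m
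5: if a node is open, add its children to T and go to line 2
6: return W(s0)
```

Search favors nodes that the current policy is likely to reach, and nodes whose evaluation disagrees with their backed-up value. Below each such node it searches exhaustively for a short distance.

The second procedure produces fresh samples of $V(s)-B(s)$. It reads evaluations at *reserved* nodes, which $B$ does not use:

```
Draw(s)
1: follow π_B from s to the first reserved node u not used before
2: mark u as used and set U ← Y(u) − B(u)
3: for each node t on the walk other than u, in order:
4:     U ← U + F_t B − B(t) + Correction(t)
5: return U
```

The correction, defined in B.3, removes the bias caused by following $\pi_B$ instead of $\pi$. It is usually zero, and occasionally calls Draw recursively.

**Theorem 4:** *For every $K\ge2$ and $\sigma,\tau>0$,*

$$\mathcal E_n=n^{-1+o(1)}.$$

**Theorem 5:** *For every $K\ge2$ and $\sigma,\tau,\Delta>0$,*

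$$\lim_{n\to\infty}\frac{-\log\mathcal P_n(\Delta)}{(\log n)^3}=\frac{\tau^2}{6\sigma^2\log K}.$$

*The limit is attained by a planner that does not know $\Delta$.*

**Comparison with Earlier Work:**

The closest positive result known to me is that of Althöfer [1]. His negamax algorithm uses interior evaluations and reduces errors with depth when they are independent and sufficiently small. Arias-Castro et al. [2] found the detection threshold for a path hidden in a noisy tree. The hard maximum part of Theorem 1 is essentially their phenomenon, and is included for comparison. Theorems 2, 4 and 5 have no such threshold.

Sinclair and Jerrum [15] and Rohatgi et al. [14] correct crude single-player value estimates by reaching exact leaves, at a cost polynomial in the horizon. The regularized planners of Grill et al. [6] and Dam [5] rely on discounting and a generative model. Chen and Chen [3] combine a cheap evaluator with a second, unbiased sampling oracle. None of these resources is used here.

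Several ingredients are borrowed:

- Mixing evaluations with backups comes from TD($\lambda$) [16] and its use in tree search [9].
- Linearizing a softmax backup around a preliminary estimate is the idea of [6].
- Estimating a power series by branching simulation is standard; see [7].
- Hiding a path by a burst of noise follows lower bounds for sequential decoding [8].

**Scope:**

The evaluation function must be unbiased for the softmax value. The action identified is the softmax-optimal one, which can differ from the reward-optimal one [12].

The $o(1)$ terms depend on the fixed parameters, and no claim of practical speed is made. The hard instances for $\mathcal P_n$ have values spanning a range of order $\tau\log n$, so a known bound on the values might allow faster decay. Whether $\mathcal E_n=O(1/n)$ is left open.

## A. Proofs for Depth-Limited Search

Except in A.1, we divide all values, rewards and errors by $\tau$, and so assume $\tau=1$. We begin with three properties of the backup that are used throughout.

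**Lemma 1**

*Let $W,W'$ be functions on nodes and put $f=W'-W$.*

*(a) For either sign,*

$$\exp\{\pm(\mathcal F_sW'-\mathcal F_sW)\}\le\sum_c\pi_W(c\mid s)e^{\pm f(c)}.$$

*In particular, $\mathcal F_sW'-\mathcal F_sW$ lies between $\min_cf(c)$ and $\max_cf(c)$.*

*(b) If $|f|\le\varepsilon$, then $\pi_{W'}(c\mid s)\ge\pi_W(c\mid s)^\kappa$, where $\kappa=e^{2\varepsilon}$.*

*(c) Suppose $W$ and $W'$ satisfy the Bellman equations in the interior of a finite tree, and their frontier values differ at just one node, by $y$. Then $\pi_{W'}(u)\ge e^{-2|y|}\pi_W(u)$ for every node $u$ of that tree.*

**Proof:**

(a) Write $p=\pi_W(\cdot\mid s)$. At minimizing, chance and maximizing nodes, the difference $\mathcal F_sW'-\mathcal F_sW$ equals, respectively,

$$-\log\sum_cp(c)e^{-f(c)},\qquad\sum_cp(c)f(c),\qquad\log\sum_cp(c)e^{f(c)}.\tag{2}$$

By Jensen's inequality these three numbers are in nondecreasing order.

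(b) At a player node write $1/\pi_W(c\mid s)=1+z$. Then $1/\pi_{W'}(c\mid s)\le1+\kappa z\le(1+z)^\kappa$. Chance probabilities do not change.

(c) The function $f$ vanishes off the path to the changed node. By (a), along that path it has constant sign and nondecreasing absolute value. Its total variation along any downward path is therefore at most $2|y|$. On an edge from $s$ to $c$, the log-probability changes by $\eta_s(f(c)-f(s))$, or by zero at a chance node. Sum over the path to $u$. ∎

### A.1 Proof of Theorem 1

Let $w=\lfloor\sigma^2/(40\delta^2)\rfloor$. Since $\delta\le\sigma/7$, we have $w\ge1$ and $w\ge\sigma^2/(80\delta^2)$.

Take a maximizing tree with zero rewards. A node at depth $t$ has two children if $w$ divides $t+1$, and one otherwise. With $j=\lfloor t/w\rfloor$, define $V_0=\tau\log2^{-j}$ at depth $t$. For an infinite path $\omega$ from the root, put

$$V_\omega=\tau\log(2^{-j}+e^{\delta/\tau}-1)\ \text{ on }\omega,\qquad V_\omega=V_0\ \text{ elsewhere}.$$

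Both functions solve the Bellman equations, because $e^{V/\tau}$ is additive over children. Their root values are $0$ and $\delta$. On $\omega$ we have $0\le V_\omega-V_0\le\delta+j\tau$.

The definition of $\delta$ gives either $d<w$ or $d\le w\delta/\tau$. In both cases $V_\omega-V_0\le2\delta$ at all depths up to $d$.

Let the errors be $\mathcal N(0,\sigma^2)$, and choose $\omega$ uniformly. Two independent paths share exactly $iw$ nodes with probability $2^{-i}$, for $i\ge1$. For observations up to depth $d$, the likelihood ratio of the mixture against $V_0$ has second moment

$$\mathbb E_{\omega,\omega'}\exp\frac{\langle V_\omega-V_0,\,V_{\omega'}-V_0\rangle}{\sigma^2}\le\sum_{i\ge1}2^{-i}e^{i/10}<\frac54.$$

The total variation distance is thus at most $1/4$. Hence either the estimate is at least $\delta/2$ with probability at least $3/8$ under $V_0$, or it is below $\delta/2$ with probability at least $3/8$ under some $V_\omega$.

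For the hard maximum, use $V_0=0$ and $V_\omega=\delta\mathbb I_\omega$. The same bound holds for every $d$, and hence for the whole tree. ∎

### A.2 Proof of Theorem 2

We prove by induction that

$$\mathbb E\exp\{\theta(\hat V_d(s)-V(s))\}\le e^{\theta^2v_d/2}\qquad\text{whenever }|\theta|\ge1.\tag{3}$$

This holds for $d=0$. For the inductive step, put $Z=\mathcal F_s\hat V_{d-1}-V(s)$. Lemma 1(a) and convexity of $y\mapsto y^{|\theta|}$ give

$$\mathbb Ee^{\theta Z}\le\sum_c\pi(c\mid s)\,\mathbb Ee^{\theta(\hat V_{d-1}(c)-V(c))}\le e^{\theta^2v_{d-1}/2}.$$

The error at $s$ is $\lambda_d\xi(s)+(1-\lambda_d)Z$, and its two terms are independent. By Jensen's inequality, $\mathbb Ee^{\theta(1-\lambda_d)Z}\le(\mathbb Ee^{\theta Z})^{1-\lambda_d}$. Finally,

$$\lambda_d^2\sigma^2+(1-\lambda_d)v_{d-1}=\frac{4\sigma^2(d+2)}{(d+3)^2}\le v_d.$$

This proves (3). The theorem follows from Markov's inequality with $\theta=\pm x/v_d$. ∎

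## B. Proofs for Adaptive Search

### B.1 Proof of Theorem 3

Use $\mathcal N(0,\sigma^2)$ errors. If $V$ solves the Bellman equations, so does $V+t$ for every real $t$. Even when $V$ is known, each newly read node supplies only one $\mathcal N(t,\sigma^2)$ sample. The minimax risk for a normal mean gives $\mathcal E_n\ge\sigma^2/n$.

For the second bound, take a maximizing tree with zero rewards. The root has two children $c_1,c_2$, with values $0$ and $-\Delta$. Below each is a complete $K$-ary tree whose values drop by $\log K$ per level. Call this instance 0. We may assume that the planner errs on it with probability at most $1/4$.

Let $h=\lceil\log_K(4n)\rceil$. The subtrees rooted $h$ levels below $c_2$ are disjoint. One of them, rooted at $l$, is therefore read with probability at most $1/4$. Let $E$ be the event that the planner selects $c_1$ without reading that subtree. Then $\mathbb P_0(E)\ge1/2$.

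Define instance 1 as follows. For $0\le t\le h$, raise the ancestor of $l$ lying $t$ levels below $c_2$ by

$$\delta_t=\log\big(1+(e^{2\Delta}-1)K^t\big)=t\log K+O(1).$$

Raise the rest of the subtree of $l$ by $\delta_h$, and raise the root by $\Delta$. This adds the same constant to $e^V$ at every ancestor of $l$, so the Bellman equations still hold. Now $c_2$ is best by $\Delta$.

The event $E$ depends only on the planner's randomness and on evaluations outside the subtree of $l$. Their means have been shifted by a vector of squared norm

$$S^2=\Delta^2+\sum_{t<h}\delta_t^2=(1+o(1))\frac{(\log n)^3}{3\log K}.$$

The Neyman–Pearson lemma gives

$$\mathbb P_1(E)\ge\mathbb P\big(\mathcal N(0,1)\ge S/\sigma\big)=\exp\{-(1+o(1))S^2/(2\sigma^2)\}.$$

On $E$ the planner is wrong in instance 1. ∎

### B.2 Raising the Confidence

A *local estimator* of cost $C$ and range $h$ is a deterministic rule that assigns a number $B(s)$ to each node $s$. To do so it reads at most $C$ evaluations, all at descendants within $h$ levels of $s$. It is *$(\varepsilon,p)$-accurate* if $\mathbb P(|B(s)-V(s)|>\varepsilon)\le p$ for every instance and node.

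Below, $L\to\infty$, and all estimates are uniform over instances.

**Lemma 2**

*Fix $a\in[0.9,2.9]$. Let $L^{-1/100}\le\varepsilon\le1$, let $\kappa=e^{2\varepsilon}$, and let $L^{a/3}\le\log m\le L^{a/2}$. Suppose $B$ is an $(\varepsilon,e^{-L^a})$-accurate local estimator of cost $e^{o(L)}$ and range $h=L^{O(1)}$.*

*Then there is a $(2\varepsilon,p)$-accurate local estimator of cost $m^\kappa e^{o(L)}$ and range $L^{O(1)}$, where*

$$p=e^{-\Omega(L^{a+1/4})}+\exp\Big\{-(1-o(1))\frac{(\log m)^3}{6\sigma^2\log K}\Big\}.$$

*The factor $e^{o(L)}$ does not depend on $m$.*

**Proof:**

Treat the node being estimated as the root $s_0$. Set

$$k=\lceil L^{1/4}\rceil,\qquad x=L^{a/2+1/8},\qquad R=L^{0.95},$$

$$D_*=(2k+1)(h+1),\qquad N=\lceil(me^{2R})^\kappa\rceil.$$

Let $\bar B(s)$ be the projection of $B(s)$ onto $[Y(s)-x,Y(s)+x]$. Run Search$(\bar B,m,D)$ for each of

$$D=h+1,\ 2(h+1),\ \ldots,\ D_*.$$

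Choose among open nodes by a fixed rule, and stop each run after at most $N$ expansions. Return the median of the $2k+1$ results. The cost and range are as claimed.

*Step 1: a good event.* Put $\rho=e^{-4kx}(e^{-3x}/m)^\kappa$. Let $\mathcal U$ consist of the nodes of depth at most $D_*$ that lie within $1+\log_Km$ levels below some node $u$ with $\pi(u)\ge\rho$.

The set $\mathcal U$ is not random. Each level contains at most $1/\rho$ such nodes $u$, so $|\mathcal U|\le2Km(D_*+1)/\rho$. Consequently

$$\log|\mathcal U|=O(L^{a/2+3/8})=o\big(\min\{L^a,R^2\}\big).\tag{4}$$

Call $u\in\mathcal U$ *bad* if $|B(u)-V(u)|>\varepsilon$. Call two nodes *separated* if neither is a descendant of the other within $h$ levels. The values of $B$ at pairwise separated nodes depend on disjoint sets of errors, and so are independent.

Put $z=\log(\varepsilon m/k)=(1-o(1))\log m$. Consider four conditions.

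1. Every $u\in\mathcal U$ has $|\xi(u)|\le x$.
2. At most $L^2$ nodes of $\mathcal U$ have $|\xi(u)|>R$.
3. There are no $k+1$ pairwise separated bad nodes.
4. No node of $\mathcal U$ has $j$-th ancestors $u_j$ satisfying $|\xi(u_j)|\ge z-j\log K$ for all $0\le j\le z/\log K$.

Union bounds show that the first three fail with probabilities at most

$$2|\mathcal U|e^{-x^2/(2\sigma^2)},\qquad\big(2|\mathcal U|e^{-R^2/(2\sigma^2)}\big)^{L^2},\qquad\big(|\mathcal U|e^{-L^a}\big)^{k+1}.$$

By (4), each is $e^{-\Omega(L^{a+1/4})}$. Comparison with an integral gives $\sum_j(z-j\log K)^2\ge z^3/(3\log K)$. The fourth condition therefore fails with probability at most

$$|\mathcal U|\,2^{1+z/\log K}\exp\Big\{-\frac{z^3}{6\sigma^2\log K}\Big\}.$$

The prefactor is $e^{o(z^3)}$, by (4) and $\log m\ge L^{a/3}$. Thus all four conditions hold with probability at least $1-p$. Assume them from now on.

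By condition 3, each level and each frontier contains at most $k$ bad nodes. In particular there are only $L^{O(1)}$ bad nodes. By condition 1, $|\bar B-V|\le\min\{|B-V|,2x\}$ on $\mathcal U$.

*Step 2: every run stays in $\mathcal U$.* The root belongs to $\mathcal U$. Suppose the current tree $T$ is contained in $\mathcal U$. Lemma 1(a) gives $|W-V|\le2x$ on $T$, and hence $|Y-W|\le3x$.

Let $A$ be the set of bad frontier nodes. Define $V_A$ by deleting everything strictly below $A$ from the full tree, replacing $V$ by $\bar B$ on $A$, and backing up to the ancestors of $A$. For the given evaluations, this function depends on $T$ only through $A$.

On $T$ we have $|W-V_A|\le\varepsilon$. Also, $V_A$ differs from $V$ at no more than $k$ frontier nodes, by at most $2x$ each. Lemma 1(b) and $k$ applications of Lemma 1(c) give

$$\pi_{V_A}(u)\ge\pi_W(u)^\kappa,\qquad\pi(u)\ge e^{-4kx}\pi_{V_A}(u)\qquad(u\in T).\tag{5}$$

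Suppose a node is open because of its $j$-th ancestor $u$. Then $j\le\log_Km$ and $\pi_W(u)\ge e^{-3x}/m$. By (5), $\pi(u)\ge\rho$. The new children therefore belong to $\mathcal U$.

*Step 3: no run reaches $N$ expansions.* Charge each expansion to an ancestor $u$ that makes the node open. Call $u$ *exceptional* if $|\xi(u)|>R$ or if $u$ has a bad descendant. There are $L^{O(1)}$ exceptional nodes in $\mathcal U$, and each receives at most $2m$ charges.

If $u$ is not exceptional, then $|W(u)-V(u)|\le\varepsilon$, so $|Y(u)-W(u)|\le R+1$. Put $M=me^{R+1}$. An expansion charged to $u$ from $j$ levels below satisfies

$$1\le K^j\le M\pi_W(u)\le(M\pi_W(u))^\kappa\le M^\kappa\pi_{V_A}(u).$$

While $A$ stays fixed, $u$ therefore receives at most $2M^\kappa\pi_{V_A}(u)$ charges. Reach probabilities sum to at most one on each level, so these charges total at most $2(D_*+1)M^\kappa$.

Each bad node enters and leaves the frontier at most once. Thus $A$ changes only $L^{O(1)}$ times. The number of expansions is at most $L^{O(1)}M^\kappa$, which is less than $N$ for large $L$. Every run ends with no open node.

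*Step 4: most runs are accurate.* Nodes on different cutoff levels are separated. By condition 3, at least $k+1$ cutoff levels contain no bad node. Consider a run with such a cutoff $D$, and suppose that it ends with $|V(s_0)-W(s_0)|>2\varepsilon$.

Choose the sign in $f=\pm(V-W)$ so that $f(s_0)>2\varepsilon$, and define

$$\phi(u)=\pi_W(u)\big(e^{f(u)-\varepsilon}-1\big)_+.$$

Then $\phi(s_0)\ge\varepsilon$. Lemma 1(a) gives $\phi(u)\le\sum_c\phi(c)$ at every interior node.

Let $k(u)$ count the bad frontier descendants of $u$. It is additive over children, and $\phi(u)=0$ whenever $k(u)=0$. We can therefore descend from the root without ever decreasing $\phi(u)/k(u)$. This produces a path to a bad frontier node $l$ on which

$$\pi_W(u)e^{|V(u)-W(u)|}\ge\phi(u)\ge\varepsilon/k.\tag{6}$$

The node $l$ has depth less than $D$ and is not open. Since $g(s_0)=1$, its depth exceeds $\log_Km$. For every $j\le\log_Km$, its $j$-th ancestor satisfies $g(u_j)<K^j/m\le1$. Hence

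$$\pi_W(u_j)e^{|Y(u_j)-W(u_j)|}<K^j/m.\tag{7}$$

Divide (6) by (7) and use the triangle inequality. This gives $|\xi(u_j)|>z-j\log K$ for all these $j$, contradicting condition 4.

At least $k+1$ runs are therefore accurate to within $2\varepsilon$, and so is their median. ∎

**Lemma 3**

*There is a $((\log L)^{-2},e^{-L^{2.9}})$-accurate local estimator of cost $e^{o(L)}$ and range $L^{O(1)}$.*

*The same holds, with failure probability multiplied by $K^2$, if only nodes at depths divisible by 3 may be evaluated.*

**Proof:**

Start with $\varepsilon=2^{-10}(\log L)^{-2}$. By Theorem 2, the averaged softmax backup of depth $\lceil L^{0.95}\rceil$ is $(\varepsilon,e^{-L^{0.9}})$-accurate and has cost $e^{o(L)}$.

Apply Lemma 2 ten times, with $a=0.9,1.1,\ldots,2.7$ and $\log m=L^{(a+1/4)/3}=o(L)$. Each application doubles $\varepsilon$, keeps the cost $e^{o(L)}$, and reduces the failure probability to at most $e^{-L^{a+0.2}}$. This proves the first statement.

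For the second, merge each three consecutive backups into one. The merged tree has branching at most $K^3$, and its policy probabilities are products of the original ones. Lemma 1(a) holds in it by iteration, (b) by multiplication, and (c) by restriction. The proofs of Theorem 2 and Lemma 2 use no other properties of the backups, so they apply to the merged tree.

At a node between retained levels, estimate its at most $K^2$ descendants on the next retained level and back up. ∎

### B.3 Proof of Theorem 4

The next lemma converts an accuracy of order $1/\log n$ into an accuracy of order $n^{-1/2}$. The reserved nodes are those whose depth lies in one fixed residue class modulo 3.

**Lemma 4**

*For integers $n,G\ge1$, put*

$$N=32nG,\qquad\Lambda=\log\big(K^3(N+1)\big),\qquad\varepsilon=\frac1{300\Lambda},\qquad v=2\sigma^2+1.$$

*Let $B$ be a random function on nodes, independent of the errors at reserved nodes. There is a procedure that evaluates at most $N$ reserved nodes and reads $B$ at $O(KN)$ nodes, with the following guarantee.*

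*For each instance there is a nonrandom set $\mathcal U$ with $\log|\mathcal U|=O(\Lambda^2)$. Conditionally on any $B$ satisfying $|B-V|\le\varepsilon$ on $\mathcal U$, the procedure estimates $V(s_0)$ to within $4\sqrt{v/n}$ with probability at least $1-e^{-G/8}$.*

**Proof:**

Write $f=V-B$, $p=\pi_B$ and $\ell(t)=1-\max_cp(c\mid t)$. Define the remainder $\Phi_t$ by

$$f(t)=\mathcal F_tB-B(t)+\sum_cp(c\mid t)f(c)+\Phi_t.\tag{8}$$

*Step 1: the correction.* At a chance node $\Phi_t=0$, and the correction is zero. At a player node let $c^*$ be a most likely child. By (2), $\Phi_t$ is the part of degree at least two in

$$\eta_t\log\Big(1+\sum_{c\ne c^*}p(c\mid t)\big(e^{\eta_t(f(c)-f(c^*))}-1\big)\Big).$$

Replace every Taylor coefficient by its absolute value and every variable by $1/5$. The result is at most $-\log\big(1-\ell(t)(e^{2/5}-1)\big)\le\ell(t)$. Thus, when $|f|\le1/5$ at the children,

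$$\Phi_t=\sum_\alpha a_\alpha\prod_c(5f(c))^{\alpha_c},\qquad\sum_\alpha|a_\alpha|\le\ell(t).\tag{9}$$

Every monomial has degree $|\alpha|\ge2$. The coefficients depend only on $p$ and $\eta_t$, so the planner knows them.

Put $b=\lceil v/\varepsilon^2\rceil$ and $q=1/(b\Lambda)$. Correction$(t)$ selects monomial $\alpha$ with probability $q|a_\alpha|2^{-|\alpha|}$, and returns zero if none is selected. For each factor $f(c)$ of the selected monomial, in turn, it averages $b$ new calls to Draw$(c)$. If these averages are $\bar U_1,\ldots,\bar U_{|\alpha|}$, it returns

$$\hat\Phi_t=q^{-1}\operatorname{sign}(a_\alpha)\prod_{i=1}^{|\alpha|}(10\bar U_i).$$

*Step 2: the procedure.* Run $G$ groups in succession, sharing one set of used nodes. Each group averages $n$ calls to Draw$(s_0)$. These calls have generation 0, and a recursive call has generation one greater than its caller.

Abandon a group, and give it the value zero, if it would make more than $32n$ calls in total or a call of generation greater than $J=\lceil\log_2(16n)\rceil$. Return $B(s_0)$ plus the median group value.

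Each call evaluates one reserved node. Each node on a walk lies at most two levels above a used node. Hence the walks contain at most $3N$ distinct nodes, and $B$ is needed only at those nodes and their children.

Given the used set, a walk has length at most $3N+2$ and at most $K^3(N+1)=e^\Lambda$ possible endpoints. The entropy of $p(\cdot\mid t)$ is at least $-\log\max_cp(c\mid t)\ge\ell(t)$. For a walk $t_0,\ldots,t_T$, the chain rule for entropy therefore gives

$$\mathbb E\sum_{i<T}\ell(t_i)\le\Lambda,\tag{10}$$

conditionally on everything before the walk.

Let $\mathcal U_0=\{s_0\}$. Let $\mathcal U_{i+1}$ consist of the nodes reachable from $\mathcal U_i$ by a path of length at most $3N+2$ and $\pi$-probability at least $e^{-6\Lambda}$, together with their children. Then

$$|\mathcal U_{i+1}|\le(K+1)(3N+3)e^{6\Lambda}|\mathcal U_i|.$$

Set $\mathcal U=\mathcal U_{J+1}$. Its size is as claimed.

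*Step 3: an ideal group.* Condition on $B$ and on all earlier groups. Define an ideal version of the next group by two changes. First, replace $B$ by $V$ outside $\mathcal U$, so that $|f|\le\varepsilon$ everywhere. Second, let any call Draw$(s)$ that would break a limit return $f(s)$ immediately.

We claim that, given its past, every ideal call Draw$(s)$ has mean $f(s)$ and variance at most $v$. We use downward induction on the generation. The claim is immediate for calls that break a limit, including all those of generation $J+1$.

By induction, each batch average at a child $c$ has conditional mean $f(c)$ and conditional second moment at most $\varepsilon^2+v/b\le2\varepsilon^2$. Successive conditioning and (9) give

$$\mathbb E\hat\Phi_t=\Phi_t,\qquad \mathbb E\hat\Phi_t^2\le q^{-1}\sum_\alpha|a_\alpha|(100\varepsilon^2)^{|\alpha|}\le10^4\varepsilon^4\ell(t)/q.$$

By (8), the output $U$ of a call with walk $t_0=s,\ldots,t_T$ satisfies

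$$U-f(s)=\sum_{i<T}\Big(f(t_{i+1})-\sum_cp(c\mid t_i)f(c)\Big)+\xi(t_T)+\sum_{i<T}(\hat\Phi_{t_i}-\Phi_{t_i}).$$

In the displayed order these terms are martingale differences. In particular, $\xi(t_T)$ has not been read before and is independent of $B$. The $i$-th term of the first sum has conditional variance at most $4\varepsilon^2\ell(t_i)$. Using (10) and $b\le2v/\varepsilon^2$, we obtain

$$\mathbb V[U]\le4\varepsilon^2\Lambda+\sigma^2+10^4\varepsilon^4b\Lambda^2\le\frac v2+\frac{2v}9\le v.$$

This proves the claim.

*Step 4: comparison with the actual group.* Since $i2^{-i}\le1/2$, (9) and (10) show that an ideal call makes at most $qb\Lambda/2=1/2$ direct recursive calls in conditional expectation. The expected number of calls of generation $i$ is thus at most $n2^{-i}$. For the ideal group we obtain four bounds.

- The limit on calls is broken with probability at most $1/16$.
- The limit on generations is broken with probability at most $1/32$.
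- Some walk has $p$-probability below $e^{-3\Lambda}$ with probability at most $32ne^{-2\Lambda}\le1/64$.
- The group average misses $f(s_0)$ by more than $4\sqrt{v/n}$ with probability at most $1/16$, by Chebyshev's inequality.

Suppose none of these events occurs. By Lemma 1(b) and $e^{2\varepsilon}\le2$, every walk has $\pi$-probability at least $e^{-6\Lambda}$. The ideal group therefore reads $B$ only in $\mathcal U$. It coincides with the actual group run on the same randomness.

Each actual group thus fails with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, the probability that at least half the groups fail is at most $e^{-G/8}$. ∎

**Proof of Theorem 4:**

Let $L=\log n$. We use the three residue classes of depth in succession.

First, Lemma 3 gives an estimator $B_0$ that reads only class 0. Its accuracy is $(\log L)^{-2}$, its failure probability is at most $K^2e^{-L^{2.9}}$, and its cost is $e^{o(L)}$.

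Next, define $B_1(s)$ by applying Lemma 4 to the subtree at $s$. Use $B_0$ as the preliminary estimator, reserve class 1, and take $\lceil L^4\rceil$ groups of size $\lceil L^4\rceil$. Fix a random seed for each $s$, so that $B_1$ is a function on nodes.

Here $\Lambda=O(\log L)$, so $B_0$ is accurate enough. A union bound over $\mathcal U$ shows that $B_1(s)$ has error $O(L^{-2})$ except with probability $e^{-L^{2.8}}$. Its cost is $e^{o(L)}$.

Finally, apply Lemma 4 at $s_0$. Use $B_1$ as the preliminary estimator, reserve class 2, and take $\lceil L^4\rceil$ groups of size $n$. Now $\Lambda=O(L)$, so $B_1$ is accurate enough. The total cost is $ne^{o(L)}$. The error is $O(n^{-1/2})$ except with probability

$$e^{O(L^2)}e^{-L^{2.8}}+e^{-L^4/8}=e^{-\Omega(L^{2.8})}.$$

Project the answer onto $[Y(s_0)-L^2,Y(s_0)+L^2]$. This does not increase the error unless $|\xi(s_0)|>L^2$, which has probability $e^{-\Omega(L^4)}$. The projected error is always at most $L^2+|\xi(s_0)|$. By Cauchy–Schwarz, the failure events contribute $o(1/n)$ to the mean squared error.

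Thus $n^{1+o(1)}$ evaluations give mean squared error $O(1/n)$. Equivalently, $\mathcal E_n\le n^{-1+o(1)}$. Theorem 3 gives the matching lower bound. ∎

### B.4 Proof of Theorem 5

Let $L=\log n$ and $\varepsilon=(\log L)^{-2}$. Apply Lemma 2, with $a=2.9$, to the first estimator of Lemma 3. Since $\kappa=1+o(1)$, we can choose $\log m=(1-o(1))L$ while keeping the cost at most $n/K$.

The resulting estimator has error greater than $2\varepsilon$ with probability at most

$$e^{-\Omega(L^{3.15})}+\exp\Big\{-(1-o(1))\frac{L^3}{6\sigma^2\log K}\Big\}.$$

Run it at each child of the root, and select the action with the largest estimated $r(c)+V(c)$. This rule does not use $\Delta$. For large $n$ we have $4\varepsilon<\Delta$, so the selection is correct whenever all the estimates are accurate.

A union bound over at most $K$ children gives the required upper bound on $\mathcal P_n(\Delta)$, and Theorem 3 gives the lower bound. Restoring the temperature replaces $\sigma$ by $\sigma/\tau$. ∎
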